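# Under SETH, the Chebyshev Hyperplane Problem in ℝⁿ Has Exponent (1/2 + o(1))n

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ points in $\mathbb R^n$, with $n\ge3$ fixed, a hyperplane minimizing the largest Euclidean distance to the points can be found in time $O(m^{\lceil n/2\rceil})$ by listing the vertices of a polytope. We show that the factor $1/2$ in this exponent is optimal if the Strong Exponential Time Hypothesis (SETH) holds. More precisely, under SETH, for every $\varepsilon>0$ and every sufficiently large fixed $n$, no algorithm solves the problem exactly in time $O(m^{(1/2-\varepsilon)n})$. This is true even for centrally symmetric sets with integer coordinates of $O(\log m)$ bits. The same conditional bound holds for maximizing the Euclidean norm over a polytope with $m$ constraints. For $m$ rational points, it also holds for counting the facets of the convex hull and for deciding whether the hull is simplicial. The proof evaluates a Boolean formula at the vertices of a deformed product of polygons inscribed in an ellipsoid.

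**Mathematics Subject Classifications (2020).** 90C26, 68Q17, 52B55, 41A50.

**Key words:** Concave minimization, Chebyshev approximation, width, convex hull, fine-grained complexity.

## 1. Introduction

Let the dimension $n\ge 2$ be fixed, and let $Y\subset\mathbb R^n$ be a set of at most $m$ points which does not lie in a hyperplane. We write $\|\cdot\|$ for the Euclidean norm. The Chebyshev hyperplane optimization problem is

$$
\text{(CHOP)}\qquad r(Y)=\min_{c\ne0,\ \alpha}\ \max_{y\in Y}\frac{|c^Ty-\alpha|}{\|c\|}.
$$

The number $2r(Y)$ is the width of $Y$. Still and Streng [18] studied (CHOP) through the concave program

$$
\text{(P)}\qquad \min\ -c^Tc\quad\text{subject to}\quad |c^Ty-\alpha|\le1,\quad y\in Y,
$$

whose value is $-r(Y)^{-2}$. They proved that all its local minimizers are strongly unique, solved it by pivoting and cutting planes, and related it to $n$ linear regression problems.

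For fixed $n$, those linear problems take time $O(m)$ [15]. The feasible set of (P) is a polytope in $\mathbb R^{n+1}$, and listing its vertices takes time $O(m\log m+m^{\lceil n/2\rceil})$ [5, 4]. We ask whether the special structure of (CHOP) allows any method to do substantially better than this enumeration.

Let $e(n)$ be the infimum of all $e$ with the following property: for every $\beta$, some algorithm computes the rational number $r(Y)^2$ in time $O(m^e)$ whenever the coordinates are integers of absolute value at most $m^\beta$. Time is measured on a random access machine with logarithmic word length. By the above, $e(n)\le\lceil n/2\rceil$.

A $w$-CNF is a conjunction of clauses with at most $w$ literals each. Let $\delta_w$ be the infimum of all $\delta$ such that satisfiability of a $w$-CNF in $v$ variables can be decided in time $O(2^{\delta v})$. Put $\delta_\infty=\sup_w\delta_w$. SETH is the assertion $\delta_\infty=1$ [11]. We prove, without any hypothesis, that

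$$
\liminf_{n\to\infty}\frac{e(n)}{n}\ \ge\ \frac{\delta_\infty}{2}. \tag{1}
$$

Under SETH, therefore, $e(n)=(1/2+o(1))n$. The error term is not explicit, and the result says nothing about a particular small dimension such as $n=3$.

In Section 2 we encode bit vectors by short integers so that sums of products can be decoded. In Section 3 this code turns satisfiability into an equation whose $k$ unknowns are chosen from $k$ lists. Section 4 expresses that equation by (CHOP), using only two dimensions per list. Inequality (1) follows in Section 5. The last section treats two convex hull problems.

Exact algorithms for the width in dimensions two and three are given in [10, 1]. For variable $n$ the problem is NP-hard [9]. The closest earlier lower bound is that of Knauer, König and Werner [13], who used products of polygons to prove that norm maximization and related radius problems are W[1]-hard with respect to the dimension. Their reduction does not give the leading constant of the exponent. For the two problems of Section 6, Erickson [7] proved that $\Omega(m^{\lceil n/2\rceil-1})$ sidedness queries are needed, which is a bound for a restricted class of algorithms. To our knowledge, no bound with leading constant $1/2$ was known for unrestricted algorithms under a standard hypothesis.

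Our polytopes are deformed products in the sense of Amenta and Ziegler [2]. Packing bits by Chinese remaindering and then enumerating the value of an inner product is due to Williams [19] and Chen [6]. Codes from number fields go back to Lenstra [14], and number fields were recently used by Saha, Xu and Ye [17] to lower the dimension in Chen's bound for furthest pairs. Section 2 builds on these ideas, and we prove in full the version with many factors that we need. The new steps are those of Sections 3 and 4.

## 2. An Integer Code for Products

Let $q,T\ge2$. An *array* is a family of vectors $u^{\mu\nu}\in\{0,1\}^L$, $1\le\mu\le T$, $1\le\nu\le q$. It is called *null* if for every $\mu$ the coordinatewise product of $u^{\mu1},\dots,u^{\mu q}$ is the zero vector. Given a map $\varphi:\{0,1\}^L\to\mathbb Z$, the *value* of the array is

$$
\sum_{\mu=1}^T\prod_{\nu=1}^q\varphi(u^{\mu\nu}). \tag{2}
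$$

We call $\varphi$ a *$(q,T)$-code of length $L$* if there is a set $G\subset\mathbb Z$ such that an array is null exactly when its value lies in $G$.

We need codes whose values have $O(L\log T)$ bits. An extra factor growing with $L$, however slowly, would not give a result in fixed dimension. We use the following classical theorem.

**THEOREM 1** (Golod and Shafarevich [8]; see [16]). *There is a positive integer $\rho$ such that for every $D\in\{2,4,8,\dots\}$ some totally real number field of degree $D$ has discriminant at most $\rho^D$.*

Indeed, some real quadratic field has an infinite 2-class field tower. The finite extensions inside this tower are totally real and have the same root discriminant as the base field. Every degree $2^i$ occurs, because a finite 2-group has subgroups of every index dividing its order.

**LEMMA 1.** *Let $\mathcal O$ be the ring of integers of a field as in Theorem 1, with real embeddings $\sigma_1,\dots,\sigma_D$. For every $x\in\mathbb R^D$ there is an $\omega\in\mathcal O$ with $|\sigma_i(\omega)-x_i|\le\rho$ for all $i$.*

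*Proof.* We use Poisson summation with a test function of Yudin's type (cf. [20]). Let $\mathcal L\subset\mathbb R^D$ be the image of $\mathcal O$ under $(\sigma_1,\dots,\sigma_D)$. The dual lattice $\mathcal L^*$ is the image of the inverse different, a fractional ideal of norm at least $\rho^{-D}$. Every nonzero $\xi\in\mathcal L^*$ therefore satisfies $\prod_i|\xi_i|\ge\rho^{-D}$. By the inequality of arithmetic and geometric means,

$$
\|\xi\|^2\ge D/\rho^2. \tag{3}
$$

Let $\psi(t)=\cos(\pi t/\rho)$ for $|t|\le\rho/2$, and $\psi(t)=0$ otherwise. The function $\eta=\psi*\psi$ is nonnegative, of class $C^2$, and supported in $[-\rho,\rho]$. Its Fourier transform $\hat\eta=\hat\psi^2$ is nonnegative and decays like $O(|\xi|^{-4})$. Since $\psi'$ jumps by $\pi/\rho$ at both points $\pm\rho/2$,

$$
\eta''(t)+\frac{\pi^2}{\rho^2}\eta(t)=\frac\pi\rho\bigl(\psi(t-\rho/2)+\psi(t+\rho/2)\bigr)\ge0 .
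$$

Put $f(x)=\prod_i\eta(x_i)$ and $\kappa=D\pi^2/\rho^2$. Then $\Delta f+\kappa f\ge0$ and $\hat f\ge0$.

The functions $f$ and $\Delta f$ are continuous with compact support. Their transforms are $O\bigl(\prod_i(1+\xi_i^2)^{-1}\bigr)$ and hence summable over $\mathcal L^*$. So Poisson's formula applies to both. For $\Delta f+\kappa f$ it gives, with (3),

$$
0\le\sum_{\xi\in\mathcal L^*}(\kappa-4\pi^2\|\xi\|^2)\hat f(\xi)\le\kappa\hat f(0)-3\kappa\sum_{\xi\ne0}\hat f(\xi).
$$

Consequently, for every $x$,

$$
\det(\mathcal L)\sum_{z\in\mathcal L}f(x-z)=\sum_{\xi\in\mathcal L^*}\hat f(\xi)\exp(2\pi \mathrm i\,\xi^Tx)\ge\tfrac23\hat f(0)>0 .
$$

Thus $x-z\in[-\rho,\rho]^D$ for some $z\in\mathcal L$. □

**LEMMA 2.** *For every $q$ there is an integer $c_q$ such that, for all $T\ge2$ and $L\ge1$, a $(q,T)$-code of length $L$ with $|\varphi|\le T^{c_qL}$ exists.*

*Proof.* Take a field from Theorem 1 with $L\le D\le2L$, and extend bit vectors by zeros to length $D$. Put

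$$
H=2^{q+2}T\rho,\qquad E=T(2H)^q,\qquad M=q(2E)^{D+1}.
$$

By Lemma 1, for each bit vector $u$ there is an $\omega_u\in\mathcal O$ with $|\sigma_i(\omega_u)-Hu_i|\le\rho$ for all $i$. To an array we assign $\Omega=\sum_\mu\prod_\nu\omega_{u^{\mu\nu}}\in\mathcal O$. Then $|\sigma_i(\Omega)|\le E$, and

$$
\Bigl|H^{-q}\sigma_i(\Omega)-\sum_\mu\prod_\nu u_i^{\mu\nu}\Bigr|\le T\bigl((1+\rho/H)^q-1\bigr)\le \frac{T2^q\rho}{H}=\frac14 .
$$

Hence a null array and a non-null array have different elements $\Omega$ and $\Omega'$. The norm of $\Omega-\Omega'$ is a nonzero integer, so

$$
|\sigma_1(\Omega)-\sigma_1(\Omega')|\ge(2E)^{-(D-1)}. \tag{4}
$$

Define $\varphi(u)=\lfloor M\sigma_1(\omega_u)\rfloor$. The numbers $\varphi(u)/M$ and $\sigma_1(\omega_u)$ differ by at most $1/M$, and both have absolute value at most $2H$. The value (2), divided by $M^q$, therefore differs from $\sigma_1(\Omega)$ by at most $qE/M=\frac12(2E)^{-D}$. By (4), null and non-null arrays have different values. Finally, $|\varphi|\le2HM\le T^{c_qL}$ for a suitable $c_q$. □

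The next lemma makes the code computable without any computation in number fields.

**LEMMA 3.** *For every $q$ there is an integer $c_q'$ with the following property. For fixed $T\ge2$ and given $L\ge2$, one can construct in time $2^{o(L)}$ a $(q,T)$-code of length $L$ with $1\le\varphi\le T^{c_q'L}$. Afterwards, evaluating $\varphi$, and testing whether an integer of $O(L)$ bits lies in $G$, take time polynomial in $L$.*

*Proof.* Let $l=\lceil\frac12\log_2L\rceil$. There are $2^{O(\sqrt L\log L)}$ maps from $\{0,1\}^l$ to the integers of absolute value at most $T^{c_ql}$. Each can be tested for being a code by listing all $2^{lqT}=L^{O(1)}$ arrays. By Lemma 2 we find a code $\varphi_0$ of length $l$. Let $G_0$ be the set of values of its null arrays. The values of all its arrays lie in $[-W,W]$, where $W=T^{1+qc_ql}$.

Cut a vector $u\in\{0,1\}^L$ into $g=\lceil L/l\rceil$ blocks of length $l$, padding with zeros. Let $p_1,\dots,p_g$ be the first $g$ primes above $2W$. They are at most $(2W+L)^2$. Since $L\le T^{2l}$ and $gl\le2L$, their product $P$ is at most $T^{c_q'L}$, with $c_q'$ depending only on $q$.

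Define $\varphi(u)\in\{1,\dots,P\}$ by

$$
\varphi(u)\equiv\varphi_0(\text{block $i$ of }u)\pmod{p_i},\qquad i=1,\dots,g .
$$

Let $G$ consist of the integers which, for every $i$, are congruent modulo $p_i$ to an element of $G_0$. An array is null exactly when all its blocks are null. Its value is congruent modulo $p_i$ to the $\varphi_0$-value of block $i$, and the integers in $[-W,W]$ are distinct modulo $p_i$. So $\varphi$ and $G$ have the required property. The time bounds are clear, since $p_i=L^{O(1)}$. □

## 3. A List Problem Related to Satisfiability

For fixed $k$, the data of the following problem are:

- integers $a_{ji}\ge0$ for $0\le i<j\le k+1$, with all $a_{j0}\ge1$;
- sets $S_1,\dots,S_k$, each consisting of $N\ge3$ positive integers;
- a positive integer $t$.

For $s\in\mathbb R^k$ define

$$
x_0=1,\qquad x_j=s_j\sum_{i<j}a_{ji}x_i\quad(1\le j\le k),\qquad F(s)=\sum_{i\le k}a_{k+1,i}x_i . \tag{5}
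$$

The problem is

$$
(\mathrm L_k)\qquad\text{decide whether }F(s)=t\text{ for some }s\in S_1\times\dots\times S_k .
$$

Expanding (5) gives

$$
F(s)=\sum_{p\ge0}\ \sum_{0=j_0<j_1<\dots<j_{p+1}=k+1}\ \prod_{i=0}^{p}a_{j_{i+1}j_i}\prod_{i=1}^ps_{j_i}. \tag{6}
$$

**EXAMPLE 1.** If $a_{ji}=0$ for $1\le i<j\le k$, then $F$ is affine and $(\mathrm L_k)$ is the $k$-SUM problem. Sorting the partial sums of two halves solves it in time $O(N^{\lceil k/2\rceil}\log N)$. With two dimensions per list, this case could not give an exponent beyond about $n/4$. The products in (6) are therefore essential.

Although each $s_j$ enters (5) in a single multiplication, $F$ can evaluate all clauses of a sparse formula at once.

**THEOREM 2.** *Let $w\ge2$, $C\ge1$ and $h=wC$. There is an integer $\gamma=\gamma(w,C)$ such that the following holds for every fixed $k>h$. Let $\Phi$ be a $w$-CNF in $v\ge2k$ variables, each occurring in at most $C$ clauses. Put*

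$$
b=\Bigl\lceil\frac v{k-h}\Bigr\rceil,\qquad N=2^b,\qquad U=N^{\gamma\log_2k}.
$$

*In time $O(U^2)$ one can construct at most $U$ instances of $(\mathrm L_k)$, with lists of size $N$ and all numbers at most $U$, such that $\Phi$ is satisfiable if and only if one of the instances is solvable.*

*Proof.* We may assume that no clause is empty or contains a variable twice.

*Groups and slots.* Every variable shares a clause with fewer than $h$ others. Colour the variables greedily with colours $1,\dots,h$, so that the variables of each clause have different colours. Cut each colour class into as few groups of at most $b$ variables as possible. This gives at most $v/b+h\le k$ groups, and we add empty groups of colour $h$ to obtain exactly $k$. Number the groups so that their colours $\chi(1),\dots,\chi(k)$ do not decrease. Put $\chi(0)=0$ and $\chi(k+1)=h+1$.

A *chain* is a sequence $0=j_0<j_1<\dots<j_{p+1}=k+1$ with strictly increasing colours. The number $T$ of chains satisfies $2\le T\le(k+1)^h$. Each clause determines a chain, whose inner members are the groups met by the clause. The clause has exactly one literal in each of these groups.

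A group meets at most $Cb$ clauses. Hence each clause shares a group with fewer than $L=hb$ other clauses. We distribute the clauses greedily over $L$ *slots*, so that no two clauses in one slot meet a common group.

*Bit vectors.* For $\chi(i)<\chi(j)$ define $u^{ji}\in\{0,1\}^L$ as follows. Its bit $\tau$ is 1 exactly when $i$ and $j$ are consecutive in the chain of a clause in slot $\tau$. For an assignment $\pi_j$ to the variables of group $j$ define $u^j(\pi_j)\in\{0,1\}^L$. Its bit $\tau$ is 1 exactly when a clause in slot $\tau$ has a literal in group $j$ and $\pi_j$ makes this literal false.

Fix an assignment $\pi=(\pi_1,\dots,\pi_k)$ and a chain, and consider the coordinatewise product

$$
\prod_{i=0}^pu^{j_{i+1}j_i}\ \prod_{i=1}^pu^{j_i}(\pi_{j_i}). \tag{7}
$$

We claim that bit $\tau$ of (7) is 1 if and only if the chain is that of a clause in slot $\tau$ which $\pi$ violates. The "if" part is immediate. Conversely, suppose the bit is 1. Then each consecutive pair of the chain belongs to the chain of some clause in slot $\tau$. Two successive pairs share a group, so they belong to the same clause. Thus the whole chain is that of one clause, and the second product in (7) says that all its literals are false.

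It follows that $\pi$ satisfies $\Phi$ if and only if (7) vanishes for all $T$ chains.

*The instances.* Let $q=2h+1$, and take $\varphi$ and $G$ from Lemma 3. Define

$$
a_{ji}=\begin{cases}\varphi(u^{ji})^{\,2(\chi(j)-\chi(i))-1}&\text{if }\chi(i)<\chi(j),\\[2pt] 0&\text{otherwise.}\end{cases}
$$

Let $S_j$ initially consist of the numbers $\varphi(u^j(\pi_j))$ for all assignments $\pi_j$.

For $s_j=\varphi(u^j(\pi_j))$, the nonzero terms of (6) correspond to the chains. Each is a product of exactly

$$
\sum_{i=0}^p\bigl(2(\chi(j_{i+1})-\chi(j_i))-1\bigr)+p=2h+1=q
$$

values of $\varphi$. Repeating a bit vector does not change a coordinatewise product. So $F(s)$ is the value of an array whose $T$ products are the vectors (7), and

$$
\pi\text{ satisfies }\Phi\iff F(s)\in G. \tag{8}
$$

Moreover, $1\le F(s)\le R:=T^{1+qc_q'L}$.

Now fill each $S_j$ up to size $N$ with integers from $(R,R+N]$. Choosing such an entry gives $F(s)>R$, because $a_{j0}\ge1$ and $a_{k+1,j}\ge1$. We output one instance for each $t\in G\cap[1,R]$. By (8), one of them is solvable exactly when $\Phi$ is satisfiable.

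Finally,

$$
\log_2R\le h\,(1+qc_q'hb)\log_2(k+1).
$$

Since $h$ and $q$ depend only on $w$ and $C$, we have $RN\le U$ for a suitable $\gamma=\gamma(w,C)$. This bounds the number of instances and all their entries. The running time is $2^{o(L)}+RN\,b^{O(1)}=O(U^2)$. □

## 4. From the List Problem to CHOP

In this section $k$ is fixed, $U$ is an upper bound for the numbers in an instance of $(\mathrm L_k)$, and the constants in $O(\cdot)$ depend only on $k$. A rational number is *short* if its numerator and denominator have absolute value at most $U^{O(1)}$. A bounded number of arithmetic operations on short numbers gives a short number.

**THEOREM 3.** *Let $n\in\{2k+1,2k+2\}$. From an instance of $(\mathrm L_k)$ one can compute, in time $N(\log U)^{O(1)}$, an integer $\theta$ and a set $Y=-Y\subset\mathbb Z^n$ of $O(N)$ points with coordinates of absolute value at most $U^{O(1)}$, such that*

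i. *$0<r(Y)\le\theta-1$ if the instance is solvable;*

ii. *$r(Y)\ge\theta+1$ otherwise.*

*Proof.* We realize the $j$th multiplication in (5) by a polygon whose scale depends linearly on the earlier variables. One convex quadratic function then tests whether a vertex has been chosen in every polygon.

*Step 1: polygons on a circle.* For a positive integer $K$ and $s>0$ put

$$
p(s)=\frac K{4K^2+s^2}\,\bigl(4Ks,\ 4K^2-s^2\bigr)\in\mathbb R^2 .
$$

These points are distinct and lie on the circle of radius $K$ about the origin, in the order of $s$. For $s\le U$, the first coordinate $\tilde s$ of $p(s)$ is positive and satisfies $0<s-\tilde s\le U^3/K^2$.

By (6), $F$ has Lipschitz constant at most $U^{O(1)}$ on $[0,U]^k$. We can thus choose a short $K$ such that $|F(\tilde s)-F(s)|<\frac12$ for all $s\in\prod_jS_j$, where $\tilde s=(\tilde s_1,\dots,\tilde s_k)$. As $F(s)$ is an integer,

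$$
F(s)=t\iff|F(\tilde s)-t|\le\tfrac12 . \tag{9}
$$

Let $P_j=\operatorname{conv}p(S_j)$. This is an $N$-gon. Its edge inequalities have short coefficients and are found by sorting $S_j$.

*Step 2: a deformed product.* We use the variables $z=(z_1,\dots,z_k,x_0)\in\mathbb R^{2k+1}$, where $z_j=(x_j,x_j')\in\mathbb R^2$, and the linear forms

$$
\ell_j(z)=\sum_{i<j}a_{ji}x_i,\qquad j=1,\dots,k+1 .
$$

For each edge inequality $d^Tp\le d_0$ of $P_j$, take the linear form $d_0\ell_j(z)-d^Tz_j$. Take also the two forms $\frac12x_0\pm(\ell_{k+1}(z)-tx_0)$. Call these $kN+2$ forms $g_i$, and put

$$
\Pi=\{z\mid x_0=1,\ g_i(z)\ge0\text{ for all }i\}.
$$

By induction on $j$, every $z\in\Pi$ satisfies

$$
\ell_j(z)\ge1,\qquad z_j\in\ell_j(z)P_j,\qquad x_j>0\qquad(1\le j\le k). \tag{10}
$$

The same induction bounds the coordinates on $\Pi$ by $U^{O(1)}$.

From (10) we get $\|z_j\|\le K\ell_j(z)$, with equality if and only if $z_j=\ell_j(z)p(s_j)$ for some $s_j\in S_j$. If equality holds for all $j$, then the $x_j$ obey (5) with $\tilde s$ in place of $s$, so $\ell_{k+1}(z)=F(\tilde s)$. Conversely, each $s\in\prod_jS_j$ determines such a point recursively, and this point lies in $\Pi$ if $|F(\tilde s)-t|\le\frac12$.

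Put $\lambda=4kK^2U^2$, where we may take $U$ to be an integer, and define

$$
Q(z)=\sum_{j=1}^k\lambda^{k-j}\bigl(\|z_j\|^2-K^2\ell_j(z)^2\bigr).
$$

In view of (9), we have shown that

$$
Q\le0\text{ on }\Pi,\quad\text{and $Q$ has a zero in $\Pi$ if and only if the instance is solvable.} \tag{11}
$$

The weights make $Q$ strictly convex in $z_1,\dots,z_k$. Indeed, by the Cauchy–Schwarz inequality,

$$
K^2\ell_j(z)^2\le\frac\lambda4\Bigl(x_0^2+\sum_{1\le i<j}\|z_i\|^2\Bigr).
$$

Since $\sum_{j=i+1}^k\lambda^{k-j}\le2\lambda^{k-i-1}$, this yields

$$
Q(z)\ge\frac12\sum_{j=1}^k\lambda^{k-j}\|z_j\|^2-\frac12\lambda^kx_0^2 . \tag{12}
$$

*Step 3: a symmetric polytope.* Multiply the $g_i$ by a short positive factor so that $g_i\le2$ on $\Pi$. Define

$$
Z=\{z\mid |x_0|\le1,\ |g_i(z)-x_0|\le1\text{ for all }i\}.
$$

Then $Z=-Z$ and $Z\cap\{x_0=1\}=\Pi$. If $x_0$ and all $g_i$ vanish at $z$, then successively $\ell_j(z)=0$ and $z_j=0$ for $j=1,\dots,k$. Hence $Z$ is bounded.

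By Cramer's rule, the vertices of $Z$ have short coordinates. There is thus a number $\zeta=U^{-O(1)}\le1$, depending only on $U$ and $k$, such that at every vertex

$$
|Q|\le1/\zeta,\qquad Q=0\ \text{ or }\ |Q|\ge\zeta,\qquad x_0^2=1\ \text{ or }\ x_0^2\le1-\zeta .
$$

Choose a short integer $\Lambda\ge\max\{\lambda^k,2/\zeta^2\}$ and put $B(z)=Q(z)+\Lambda x_0^2$. By (12), $B$ is positive definite, so its maximum over $Z$ is attained at a vertex.

At a vertex with $x_0^2<1$ we have $B\le1/\zeta+\Lambda(1-\zeta)\le\Lambda-\zeta$. At any point of $Z$ with $x_0^2=1$, one of $\pm z$ lies in $\Pi$, and $B(z)=\Lambda+Q(z)$. Now (11) gives

$$
\max_ZB=\Lambda\ \text{ if the instance is solvable},\qquad\max_ZB\le\Lambda-\zeta\ \text{ otherwise}. \tag{13}
$$

If $n=2k+2$, we add a variable restricted to $[-1,1]$ and add its square to $B$. Then (13) holds with $\Lambda+1$ in place of $\Lambda$. We write $\Lambda'$ for the threshold in either case.

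*Step 4: the point set.* Write $Z=\{z\mid|d_i^Tz|\le1\text{ for all }i\}$. Completing squares gives $B(z)=\|Az\|^2$. Here $A$ is a unit triangular matrix with short entries whose rows have been multiplied by square roots of short positive numbers. Let $Y_0=\{\pm A^{-T}d_i\}$.

For a symmetric point set, $\alpha=0$ is optimal in (CHOP). The substitution $c=Az$ therefore gives

$$
r(Y_0)^{-2}=\max\{\|c\|^2\mid|c^Ty|\le1,\ y\in Y_0\}=\max_ZB . \tag{14}
$$

So $r(Y_0)=r_1:=(\Lambda')^{-1/2}$ in the solvable case, and $r(Y_0)\ge r_2:=(\Lambda'-\zeta)^{-1/2}$ otherwise. Both $r_1$ and $r_2-r_1$ are at least $U^{-O(1)}$.

Choose a short integer $\Gamma$ with $\Gamma r_1>\sqrt n$ and $\Gamma(r_2-r_1)\ge2\sqrt n+4$. Obtain $Y$ from $\Gamma Y_0$ by replacing each coordinate by an integer within distance 1, keeping the symmetry. This needs the square roots to $O(\log U)$ bits only.

Moving every point by at most $\sqrt n$ changes $r$ by at most $\sqrt n$. Hence i and ii hold for an integer $\theta$ within distance 1 of $\Gamma(r_1+r_2)/2$. □

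## 5. The Exponent of CHOP

To pass from arbitrary formulas to those of Theorem 2, we use the Sparsification Lemma in the following form.

**THEOREM 4** (Impagliazzo, Paturi and Zane [12]; see also [3]). *For every $w$ and $\varepsilon>0$ there is a $C$ with the following property. Any $w$-CNF in $v$ variables can be written, in time $2^{\varepsilon v}v^{O(1)}$, as a disjunction of at most $2^{\varepsilon v}$ $w$-CNFs in the same variables, in each of which every variable occurs in at most $C$ clauses.*

We can now prove the main result.

**THEOREM 5.** *The exponents of (CHOP) satisfy*

$$
\frac{\delta_\infty}2\le\liminf_{n\to\infty}\frac{e(n)}n\le\limsup_{n\to\infty}\frac{e(n)}n\le\frac12 .
$$

*The same inequalities hold for the exponents of the following two problems:*

i. *(CHOP) restricted to sets with $Y=-Y$;*

ii. *maximizing $c^Tc$ over a polytope $\{c\in\mathbb R^n\mid|c^Ty|\le1,\ y\in Y\}$.*

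*In particular, suppose SETH holds. Then for every $\varepsilon>0$ and every sufficiently large $n$ there is a $\beta$ such that none of these problems can be solved in time $O(m^{(1/2-\varepsilon)n})$ on integer data bounded by $m^\beta$.*

*Proof.* The upper bound comes from vertex enumeration. Problems i and ii are equivalent by the first equality in (14). It suffices to prove the lower bound for the exponent $e_0(n)\le e(n)$ of problem i.

Fix $w\ge 2$ and $\varepsilon>0$. Take $C$ from Theorem 4, and $h$ and $\gamma$ from Theorem 2. These constants do not depend on $n$. Fix $n$ with $k=\lfloor(n-1)/2\rfloor>h$, and fix $e>e_0(n)$.

Given a $w$-CNF in $v\ge 2k$ variables, we proceed as follows.

1. Replace it by at most $2^{\varepsilon v}$ sparse formulas (Theorem 4).
2. Replace each of these by at most $U=N^{\gamma\log_2k}$ instances of $(\mathrm L_k)$ (Theorem 2).
3. For each instance construct $Y$ and $\theta$ (Theorem 3), and compute $r(Y)^2$.
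4. Answer "satisfiable" if $r(Y)<\theta$ in at least one case, and "unsatisfiable" otherwise.

The answer is correct by the three theorems. Each set $Y$ has $O(N)$ points, and its coordinates are bounded by a fixed power of $N$. So $r(Y)^2$ can be computed in time $O(N^e)$. The total time is at most $2^{\varepsilon v}U^2N^{e+1}v^{O(1)}$. Since $N\le2\cdot2^{v/(k-h)}$, letting $e$ decrease to $e_0(n)$ gives

$$
\delta_w\le\varepsilon+\frac{e_0(n)+1+2\gamma\log_2k}{k-h}. \tag{15}
$$

Let $n\to\infty$ with $w$ and $\varepsilon$ fixed. We obtain $\delta_w\le\varepsilon+2\liminf e_0(n)/n$. As $w$ and $\varepsilon$ were arbitrary, the claim follows. □

**REMARK 1.** The theorem also holds for randomized algorithms with bounded error, provided $\delta_\infty$ is defined with such algorithms. One repeats each computation of $r(Y)^2$ a suitable $O(v)$ number of times and takes the majority.

**REMARK 2.** The difficulty is not caused by degenerate data. By Theorem 3, the comparison of $r(Y)$ with $\theta$ has the same outcome if every point is moved by less than 1. This neighbourhood contains point sets in general position in the sense of [18, Theorem 3].

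**REMARK 3.** In the random experiments of [18], flat point sets were the easy ones. In the worst case, flatness does not help. If $x_0$ is treated last when completing squares in Step 4, then increasing $\Lambda$ shrinks the last coordinate of $Y_0$ and leaves the others unchanged. The hard sets can thus be compressed in one direction by any fixed power of $m$, at the price of a larger $\beta$.

## 6. Convex Hull Problems Related to CHOP

The deformed product also gives lower bounds for questions about the face structure alone. Here the input consists of at most $m$ points in $\mathbb Q^n$, with numerators and denominators bounded by $m^\beta$. Exponents are defined as in Section 1.

**THEOREM 6.** *Let $e'(n)$ be the exponent of either of the following problems:*

i. *deciding whether the convex hull of the points is simplicial;*

ii. *counting its facets.*

*Then $\liminf_{n\to\infty}e'(n)/n\ge\delta_\infty/2$.*

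*Proof.* Take an instance of $(\mathrm L_k)$. The function $F$ is nondecreasing in each variable on the positive orthant. Its extreme values $F_{\min}\ge1$ and $F_{\max}$ on $\prod_jS_j$ are therefore easily computed. We may assume $F_{\min}<t<F_{\max}$, since otherwise the answer is immediate.

This time let $P_j=\operatorname{conv}\{(s,s^2)\mid s\in S_j\}$. Fix $x_0=1$, and let $\Pi_0\subset\mathbb R^{2k}$ be defined by the $kN$ edge constraints $d^Tz_j\le d_0\ell_j(z)$, as in Step 2 of the proof of Theorem 3. As in (10), the map $z\mapsto(z_j/\ell_j(z))_j$ is a bijection from $\Pi_0$ onto $\prod_jP_j$. It preserves the set of active constraints. Hence $\Pi_0$ is a simple polytope with $kN$ facets. Its $N^k$ vertices correspond to the choices $s$, and $\ell_{k+1}=F(s)$ at these vertices.

For $\tau\in\{t,t+\frac12\}$ consider

$$
W_\tau=\{(z,u)\in\Pi_0\times\mathbb R\mid|\ell_{k+1}(z)-\tau|\le u\le F_{\max}\}.
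$$

Since $|\ell_{k+1}-\tau|\le F_{\max}-1$ on $\Pi_0$, and $F_{\min}<\tau<F_{\max}$, this polytope has dimension $2k+1$. It has $kN$ side facets, one top facet and two bottom facets.

There are two vertices of $W_\tau$ above each vertex of $\Pi_0$. There is one further vertex above each edge of $\Pi_0$ whose endpoints lie strictly on opposite sides of the hyperplane $\ell_{k+1}=\tau$. These are all its vertices. A bottom vertex above a choice $s$ with $F(s)=\tau$ lies on $2k+2$ facets, and every other vertex lies on exactly $2k+1$. Thus $W_t$ is simple if and only if the instance is not solvable.

Next, the values $F(s)$ are integers. So the number of vertices of $W_{t+1/2}$ minus that of $W_t$ equals the number of edges of $\Pi_0$ leading from level $t$ to a higher level. As $t<F_{\max}$, every vertex at level $t$ has such an edge. The two vertex counts therefore differ if and only if the instance is solvable.

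For $n=2k+2$, replace $W_\tau$ by $W_\tau\times[-1,1]$. This preserves both conclusions.

An interior point of $W_\tau$ with short coordinates is obtained by taking $z_j/\ell_j(z)$ to be the centroid of three vertices of $P_j$, and $u=F_{\max}-\frac12$. In the prism, the last coordinate is taken to be 0. The polar with respect to this point is the convex hull of $O(N)$ points with short coordinates, one for each facet. Polarity exchanges simple with simplicial polytopes, and vertices with facets.

Hence one call to an algorithm for i, or two calls to an algorithm for ii, decide $(\mathrm L_k)$. The proof of Theorem 5 now applies, with this reduction in place of Theorem 3. □

Both problems can be solved by constructing the convex hull [5]. Under SETH, their exponents are therefore also $(1/2+o(1))n$.
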